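# The Optimal Global Sensitivity of Doubly Robust Scores Is the Square Root of the Nuisance Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When doubly robust (DR) scores use nuisance models fitted on protected data, one record can move all $n$ scores. Existing remedies restrict the learner or train it on small folds. We determine, up to logarithmic factors, how much movement is unavoidable. For every nuisance class of pseudo-dimension $v$, we construct a deterministic fit with squared error $\widetilde O(v/n)$ whose entire table of DR scores has global sensitivity $\widetilde O(\sqrt v)$ in $\ell_1$ and $O(\log n)$ in $\ell_2$. The class need not be convex, smooth, or privately learnable. Conversely, scores with bias below a fixed constant have sensitivity $\Omega(\sqrt{v/\log n})$, even with logistic nuisances. The fit must use the covariates of the scoring sample. Without them, the same accuracy can force sensitivity $\widetilde\Omega(n)$. The construction does not depend on the policy library, and any differentially private supervised learner can be run on its output.

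## 1 Introduction

Policy learning from observational data usually has two stages. The first fits outcome and propensity models and gives each record a DR score for each action. The second treats these scores as rewards and optimizes over policies (Dudík et al., 2011; Athey & Wager, 2021). One table of scores can then serve any library, optimizer, or subgroup analysis.

Differential privacy (DP) makes the two stages harder to separate. The paper *Global Sensitivity in Private Policy Selection with Nuisance-Fitted Doubly Robust Scores*, which we cite as GS, exhibits an accurate nuisance learner for which a sum of $n$ scores has sensitivity $n$. GS recovers privacy when every prediction obeys a public stability bound, and verifies that bound for strongly convex empirical risk minimization. Trees, networks, and other adaptive models are left without a guarantee.

The counterexample concerns one badly behaved learner. It leaves open what the best learner can achieve:

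> *For an arbitrary nuisance class, how small can the global sensitivity of DR scores be if the nuisances must retain their non-private accuracy?*

Up to logarithms, the worst-case answer is the square root of the dimension of the class. Our contributions are the following.

- **A low-sensitivity fit for every class.** We attain the usual least-squares rate while one replacement moves the prediction vector by $\widetilde O(\sqrt v)$ in $\ell_1$. The bound holds on all datasets, with explicit constants (Theorem 1).
- **Private policy learning with no stability assumption.** The resulting scores keep the DR product remainder. Pure-DP selection from $M$ policies costs $\widetilde O(\sqrt v\log M/(n\varepsilon))$ in regret, and other private algorithms can use the same scores (Theorem 2, Corollaries 1 and 2).
- **A matching lower bound.** No construction of scores, doubly robust or otherwise, improves on $\sqrt v$ by more than logarithms. For sample-split DR scores, this holds even for the library "treat everyone or treat no one" (Theorem 3).

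## 2 Related Work

**Privacy after non-private nuisance fitting.** GS bounds the utility sensitivity by $n$ times a pointwise stability constant. Lebeda et al. (2025) obtain pointwise stability by averaging over folds, using about $\sqrt n$ folds to keep the noise comparable to sampling error. Lee & Chen (2026) calibrate private treatment rules to the movement of a weight vector, including its $\ell_1$ movement. They bound it for particular convex weighting programs, with $O(\sqrt n)$ as their favorable regime. Hu et al. (2024) account for preprocessing whose sensitivity is already known. We find the smallest attainable sensitivity for general classes.

**Stable prediction.** Dwork & Feldman (2018) and Dagan & Feldman (2020) study the cost of making a single prediction private or stable. Proposition 1 adapts their lower-bound argument. Chakraborty et al. (2026) derive stability–accuracy trade-offs for means and nonparametric regression. Cortes et al. (2009) analyze the stability of regularized transductive regression.

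**Private release of one statistic.** Sample-and-aggregate and its refinements privatize a prespecified black-box statistic (Nissim et al., 2007; Steinke & Steinke, 2026). Asi et al. (2025) target one coordinate of an M-estimator. These methods do not produce reusable scores, and our lower bound does not apply to them.

**Sources of the techniques.** Our fitting criterion uses bounded pairwise tests, in the manner of Baraud et al. (2017). Averaging a perturbed maximizer is standard (Abernethy et al., 2014), and Block et al. (2024) use Gaussian perturbations on public covariates for private learning. Our bound on the movement of that average follows an idea in Mendel's (2019) proof of the Johnson–Lindenstrauss extension theorem. We recall the use of the cubic $3u^2-2u^3$ to pass from $\ell_2$ to $\ell_1$ from the proof that $\ell_1$ has metric Markov cotype two (OpenAI, 2026). Theorem 3 uses a score attack (Cai et al., 2023). The new elements are the coupling of clipping scales to block sizes, the assembly of these fits into one accurate predictor, and a test function that removes each record's influence on its own score.

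## 3 Problem Setup

**Data and policy value.** The dataset $D=(D^{\rm tr},D^{\rm sc})$ has a training block and a scoring block, each with $n\ge2$ records. A record is $(X,A,Y)$, where $A$ is one of $K$ actions and $Y\in[0,1]$. For statistical claims, records are i.i.d. from $P$, with

$$\mu_{0,a}(x)=\mathbb E[Y\mid X=x,A=a],\qquad e_{0,a}(x)=\mathbb P(A=a\mid X=x)\ge\zeta .$$

Under consistency and unconfoundedness, a policy $\pi$ has value $V_P(\pi)=\mathbb E\,\mu_{0,\pi(X)}(X)$.

**Scores and sensitivity.** Write $D\sim D'$ if the datasets differ in one record of either block. A mechanism is $(\varepsilon,\delta)$-DP if $\mathbb P_D(E)\le e^\varepsilon\mathbb P_{D'}(E)+\delta$ for all such pairs and all events $E$. It is $\varepsilon$-DP if $\delta=0$.

A *score map* sends $D$ to a table $\psi=(\psi_j(a))$ indexed by scoring records and actions. Its utility, and the global sensitivity of that utility, are

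$$U(D,\pi)=\sum_{j\in D^{\rm sc}}\psi_j(\pi(X_j)),\qquad \Delta(\pi)=\sup_{D\sim D'}|U(D,\pi)-U(D',\pi)|.$$

A *split DR score map* has the form

$$\psi_j(a)=\widehat\mu_j(a)+\frac{\mathbf 1\{A_j=a\}}{\widehat e_j(a)}\{Y_j-\widehat\mu_j(a)\},\tag{1}$$

where $\widehat\mu_j(a)\in[0,1]$ and $\widehat e_j(a)\in[\zeta,1]$ depend only on $D^{\rm tr}$ and the scoring covariates. GS studies the case in which they are evaluations at $X_j$ of functions fitted to $D^{\rm tr}$ alone. The oracle table $\psi^0$ uses $(\mu_0,e_0)$ in (1).

**Nuisance classes.** A class $\mathcal F$ is a nonempty family of measurable functions into $[0,1]$, taken countable to avoid measurability issues. Let $e^{H(\mathcal F)}<\infty$ be its largest number of distinct restrictions to $2n$ points.

This covers every class of pseudo-dimension $v\geq1$. Rounding values down to multiples of $1/n$ changes each function by at most $1/n$, and Sauer's lemma then gives $H\le v\log(2n^2+1)$. Examples include sparse generalized linear models, tree ensembles with real-valued splits, and ReLU networks of bounded size.

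**Notation.** The constants $c,C$ are universal, while $\lesssim$ and $O(\cdot)$ may hide dependence on $K$ and $\zeta$. Let $[u]_0^1$ and $\operatorname{clip}_\gamma(u)$ be the projections of $u$ onto $[0,1]$ and $[-\gamma,\gamma]$. Put $\operatorname{soft}_\gamma(u)=u-\operatorname{clip}_\gamma(u)$.

## 4 Optimal Sensitivity of Learned DR Scores

### 4.1 Fitting without the Scoring Covariates

We first show that no choice of learner within the architecture of GS gives both accuracy and low sensitivity.

**Proposition 1.** *Let the actions be $\{0,1\}$, with propensity $1/2$. There is a class of pseudo-dimension $v$ with the following property. Suppose a deterministic learner fitted to $D^{\rm tr}$ alone satisfies $\mathbb E\|\widehat\mu_1-\mu_{0,1}\|_{L_2(P_X)}^2\le r^2<1/16$ whenever $\mu_{0,1}$ belongs to the class. Then its DR utility for the policy $\pi\equiv1$ has $\Delta(\pi)\ge v/(16r^2)$.*

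The proof is in Appendix D. At $r^2=\widetilde O(v/n)$, the sensitivity is $\widetilde\Omega(n)$. The obstruction is that every scoring covariate may lie at the learner's least stable point. A fit that sees these covariates can guard against this.

### 4.2 Regression with Small Total Movement

Consider training triples $(X_i,B_i,Y_i)_{i\le n}$, where $Y_i\in[0,1]$ and $B_i\in\{0,1\}$ indicates whether the response is used. We want predictions at query points $x_1,\dots,x_n$.

A *tuning* consists of a class $\mathcal F$, a number $d\ge1$, and an integer $L$ with $2\le2^L\le n$. Fix $\alpha\in(0,1)$. The tuning is *adequate* for a function $f_0$ if some $f^*\in\mathcal F$ satisfies

$$d\ge C_0\zeta^{-2}\Big\{H(\mathcal F)+\log(n/\alpha)+2^L\|f^*-f_0\|_{L_2(P_X)}^2\Big\},\tag{2}$$

where $C_0$ is a sufficiently large universal constant.

**Theorem 1** (Sensitivity and accuracy). *For every tuning, the deterministic predictor $T\in[0,1]^n$ defined below has the following properties.*

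*(i) **Sensitivity.** On every input, replacing one training triple or one query point changes $T$ by at most $1100L\sqrt d$ in $\ell_1$ and at most $121L$ in $\ell_2$.*

*(ii) **Accuracy.** Suppose the triples are i.i.d., $\mathbb P(B=1\mid X)\ge\zeta$, and the query points are i.i.d. from $P_X$. If the tuning is adequate for $f_0(x)=\mathbb E[Y\mid X=x,B=1]$, then with probability at least $1-\alpha$,*

$$\frac1n\sum_{j=1}^n\{T_j-f_0(x_j)\}^2\le r^2:=\min\{1,\;CL^2d\,2^{-L}\}.\tag{3}$$

Appendices A and B prove the two parts.

Suppose a class has pseudo-dimension $v$ and approximation error at most $b$. Take $\alpha=1/n$, take $d$ of order $v\log n$, and take $2^L$ of order $\min\{n,\,v\log n/b^2\}$. The $\ell_1$ sensitivity is then $O(\sqrt v\log^{3/2}n)$, and

$$r^2\lesssim\Big(\frac{v\log n}{n}+b^2\Big)\log^2n .$$

**Scales and blocks.** Put $\lambda=2^L/n$ and $\gamma_\ell=2^{\ell-L}$ for $0\le\ell\le L$. Let $\mathcal G_\ell$ partition the query indices into consecutive blocks of size $2^\ell$, the last possibly shorter. For $\ell\ge1$, each block is a union of at most two blocks of $\mathcal G_{\ell-1}$. Also,

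$$|\mathcal G_\ell|\le2n2^{-\ell},\qquad\lambda\gamma_\ell=2^\ell/n.\tag{4}$$

**Step 1: a criterion at each scale.** Define

$$S_\gamma(f)=\max_{f'\in\mathcal F}\sum_{i=1}^nB_i\operatorname{clip}_\gamma\{f'(X_i)-f(X_i)\}\Big\{Y_i-\frac{f(X_i)+f'(X_i)}2\Big\}.$$

Each summand has magnitude at most $\gamma$, so one replacement changes $S_\gamma(f)$ by at most $2\gamma$.

**Step 2: a perturbed fit on each block.** Let $I=[-1/2,3/2]$. Encode $y\in[0,1]$ by the ramp

$$\phi_\gamma(y)(s)=\Big[\frac12+\frac{y-s}\gamma\Big]_0^1,\qquad s\in I.$$

Unmarked norms are those of $L_2(I)$ and its Hilbert direct sums. Let $W_1,\dots,W_n$ be independent standard Brownian motions on $I$, started at zero, and write $W_j(h)=\int_Ih\,dW_j$. For $G\in\mathcal G_\ell$, let $f_W$ attain

$$\Phi_{\ell,G}=\max_{f\in\mathcal F}\Big\{\sum_{j\in G}W_j\big(\phi_{\gamma_\ell}(f(x_j))\big)-\lambda S_{\gamma_\ell}(f)\Big\}.\tag{5}$$

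There are finitely many restrictions of $\mathcal F$ to the data, and the values of $f_W$ on the block are almost surely unique. Set

$$p_{\ell,j}=\mathbb E_W\,\phi_{\gamma_\ell}(f_W(x_j)),\qquad j\in G.$$

**Step 3: decoding.** Let $\kappa(u)=3u^2-2u^3$. For $p:I\to[0,1]$, define

$$m(p)=-\frac12+\int_I\kappa(p(s))\,ds,\qquad t_{\ell,j}=m(p_{\ell,j}).$$

If $p$ is a survival function, $m(p)$ is the expected median of three independent draws from it.

**Step 4: assembly.** For $\ell\ge1$ and $G\in\mathcal G_\ell$, let

$$R_{\ell,G}^2=\min_{y\in[0,1]^G}\sum_{j\in G}\Big\{\|p_{\ell,j}-\phi_{\gamma_\ell}(y_j)\|^2+\|p_{\ell-1,j}-\phi_{\gamma_{\ell-1}}(y_j)\|^2\Big\}.$$

Put $\chi_{\ell,j}=[2-R_{\ell,G}/\sqrt d\,]_0^1$ for $j\in G$. The predictor is

$$T_j=\Big[t_{0,j}+\sum_{\ell=1}^L\chi_{\ell,j}\operatorname{soft}_{\gamma_\ell}(t_{\ell,j}-t_{\ell-1,j})\Big]_0^1.\tag{6}$$

By (4), a training record's influence on one block is inversely proportional to the number of blocks. The encoded fits at each level therefore move by $O(1)$ in total. Decoding and thresholding turn this into $O(\sqrt d)$ movement in $\ell_1$ on blocks with $R_{\ell,G}=O(\sqrt d)$. The factors $\chi$ switch off all other blocks.

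### 4.3 DR Scores and Private Policy Learning

Fix one tuning for outcomes and one for propensities, marked by subscripts $\mu$ and $e$. Use the scoring covariates as query points. For each action $a$:

- Obtain $\widehat\mu_j(a)$ from Theorem 1 with $B=\mathbf 1\{A=a\}$ and response $Y$.
- Obtain $\widehat e_j(a)$ with $B=1$ and response $\mathbf 1\{A=a\}$, raising any prediction below $\zeta$ to $\zeta$.

Form the scores (1). Let $r_\mu$ be given by (3) if the outcome tuning is adequate for every $\mu_{0,a}$, and let $r_\mu=1$ otherwise. Define $r_e$ in the same way.

**Theorem 2** (Low-sensitivity DR scores).

*(i) **Sensitivity.** The table $\psi$ has $\ell_1$ and $\ell_2$ global sensitivities at most*

$$\Delta_1=K\Big\{\frac2\zeta+1100\Big(\frac{L_\mu\sqrt{d_\mu}}\zeta+\frac{L_e\sqrt{d_e}}{\zeta^2}\Big)\Big\},\qquad\Delta_2=\sqrt K\Big\{\frac2\zeta+121\Big(\frac{L_\mu}\zeta+\frac{L_e}{\zeta^2}\Big)\Big\}.$$

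*Moreover, $\Delta(\pi)\le\Delta_1$ for every policy $\pi$.*

*(ii) **Accuracy.** Let $\Pi$ be a fixed policy class with at most $M$ restrictions to any $n$ points. With probability at least $1-2K\alpha-\beta$,*

$$\sup_{\pi\in\Pi}\Big|\frac1n\sum_j(\psi_j-\psi_j^0)(\pi(X_j))\Big|\lesssim r_\mu r_e+(r_\mu+r_e)\sqrt{\frac{\log(2M/\beta)}n}.\tag{7}$$

Appendix C proves this theorem and the next two corollaries.

**Corollary 1** (Pure-DP selection). *Let $\Pi$ be a public library of $M$ policies. Draw $\widehat\pi$ with probability proportional to $\exp\{\varepsilon U(D,\pi)/(2\Delta_1)\}$. This release is $\varepsilon$-DP. With probability at least $1-2K\alpha-\beta$,*

$$\max_{\pi\in\Pi}V_P(\pi)-V_P(\widehat\pi)\lesssim\sqrt{\frac{\log(2M/\beta)}n}+r_\mu r_e+\frac{(\sqrt{d_\mu}+\sqrt{d_e})\log n\,\log(2M/\beta)}{n\varepsilon}.$$

The first two terms are those of non-private DR selection. For fixed $M$ and $\varepsilon$, the last is $o(n^{-1/2})$ whenever both pseudo-dimensions are $o(n/\log^3n)$.

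For example, take correctly specified classes with $v_\mu=n^{0.8}$ and $v_e=n^{0.1}$. The product remainder is $\widetilde O(n^{-0.55})$ and the privacy term is $\widetilde O(n^{-0.6})$. For the outcome class of Proposition 1, every consistent learner in the architecture of GS has $\Delta(\pi)/n\ge n^{-0.2}$.

**Corollary 2** (Arbitrary downstream mechanisms). *Let $\varepsilon,\delta\in(0,1)$.*

*(i) Round each $\psi_j(a)$ independently and without bias to $\pm1/\zeta$. Apply any $\varepsilon/(3\Delta_1)$-DP algorithm to the rows consisting of $X_j$ and its rounded scores. The whole procedure is $\varepsilon$-DP. Rounding adds $O(\sqrt{\log(2M/\beta)/n})$ to (7).*

*(ii) Add independent $N(0,\sigma^2)$ noise to every score, where $\sigma=2\Delta_2\sqrt{\log(1.25/\delta)}/\varepsilon$. Publishing the entire noisy table is $(\varepsilon,\delta)$-DP. A subsequent exponential mechanism on $M$ policies makes the total guarantee $(2\varepsilon,\delta)$-DP. With probability at least $1-2K\alpha-\beta$, its regret is*

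$$\lesssim r_\mu r_e+\sigma\Big\{\sqrt{\frac{\log(2M/\beta)}n}+\frac{\sqrt{\log(2n/\beta)}\,\log(2M/\beta)}{n\varepsilon}\Big\}.$$

Part (i) covers private learners that search infinite classes or build their candidates from the data. In part (ii), $\Delta_2=O(\log n)$, so nuisance complexity enters only through the product remainder.

### 4.4 The Square Root Is Necessary

Let the actions be $\{0,1\}$, let $\zeta=1/4$, and let $X$ be uniform on the sphere of radius $\sqrt v$ in $\mathbb R^v$, with $v\ge2$. Let $g(t)=\frac14+\frac12(1+e^{-t})^{-1}$ be a rescaled logistic link. The model $\mathcal P_v$ has binary outcomes and

$$e_{0,1}(x)=g(\theta^\top x),\qquad\mu_{0,1}(x)=g(\vartheta^\top x),\qquad\mu_{0,0}(x)=\tfrac12,\qquad\theta,\vartheta\in\mathbb R^v.$$

All its nuisances belong to one class of pseudo-dimension $v$.

**Theorem 3** (Lower bound). *There are universal constants $c_0,c>0$ with the following property. If a measurable score map satisfies*

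$$|n^{-1}\mathbb E_PU(D,\pi)-V_P(\pi)|\le c_0\quad\text{for each }P\in\mathcal P_v\text{ and each fixed policy }\pi,\tag{8}$$

*then*

$$\sup_\pi\Delta(\pi)\ge c\sqrt{\frac v{\log(2n)}}.$$

*For a split DR score map, the supremum may be restricted to the two constant policies.*

The proof is in Appendix D. Our scores satisfy (8) when $v\le cn/\log^3n$, by (16) with $\alpha=1/n$. Throughout this range, the optimal sensitivity therefore lies between $c\sqrt{v/\log n}$ and $C\sqrt v\log^{3/2}n$.

**Scope of the upper bound.** The theorem supplies a new learner for a given class. It does not certify an existing implementation such as XGBoost. Privacy holds for every tuning, whereas accuracy requires (2). The constants are large, and we make no claim that the expectations in Step 2 can be computed efficiently.

**Scope of the lower bound.** Theorem 3 concerns utilities that are sums of scores. It is not a regret lower bound for every mechanism tailored to one library. It is also a worst-case statement over nuisance classes, and particular classes may allow smaller sensitivity.

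## 5 Conclusion

Up to logarithmic factors, fitting nuisances of dimension $v$ raises the optimal worst-case sensitivity of DR scores from a constant to $\sqrt v$. This sensitivity is compatible with the full-sample regression rate for every class, provided the fit uses the scoring covariates. Policy learning can therefore keep its two-stage form under differential privacy. Efficient computation and the exact logarithmic factors remain open.

# Appendix

## A Proof of Theorem 1(i): Sensitivity

Lemma 1 bounds the movement of the encoded fits. Lemmas 2 and 3 convert it to movement of predictions. Primes mark quantities computed on the second input.

**Lemma 1.** *Let $p_{\ell,G}=(p_{\ell,j})_{j\in G}$. After one replacement, $\sum_{G\in\mathcal G_\ell}\|p_{\ell,G}-p'_{\ell,G}\|\le6$ for every $\ell$.*

*Proof.* For $h\in L_2(I)^G$, put $W(h)=\sum_{j\in G}W_j(h_j)$. The quantity (5) is a maximum of finitely many affine functions of a Gaussian vector. Its gradient is almost surely the maximizing feature vector. Gaussian integration by parts gives

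$$\langle p_{\ell,G},h\rangle=\mathbb E_W[W(h)\Phi_{\ell,G}].$$

Use the same Brownian motions for both inputs. Since $\mathbb EW(h)^2=\|h\|^2$, Cauchy–Schwarz yields

$$\|p_{\ell,G}-p'_{\ell,G}\|\le\{\mathbb E_W(\Phi_{\ell,G}-\Phi'_{\ell,G})^2\}^{1/2}.$$

A training replacement changes each $\Phi_{\ell,G}$ by at most $2\lambda\gamma_\ell$. By (4), the sum over blocks is at most $4$.

Replacing $x_j$ affects only the block containing $j$. We have

$$W_j(\phi_\gamma(y))=\frac1\gamma\int_{y-\gamma/2}^{y+\gamma/2}W_j(s)\,ds,$$

so that block's maximum changes by at most $2\sup_I|W_j|$. Doob's inequality gives $\mathbb E\sup_I|W_j|^2\le8$, and $2\sqrt8<6$. $\square$

Fix $\gamma\in(0,1]$. For a pair $z=(p,\widetilde p)$ of functions from $I$ to $[0,1]$, write

$$u(z)=m(p)-m(\widetilde p),\qquad q(z)=\operatorname{soft}_\gamma(u(z)),\qquad\bar\phi(y)=(\phi_\gamma(y),\phi_{\gamma/2}(y)).$$

Since $\int_0^1\kappa=1/2$ and $0\le\kappa'\le3/2$ on $[0,1]$,

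$$m(\phi_\gamma(y))=y,\qquad|m(p)-m(p')|\le\tfrac3{\sqrt2}\|p-p'\|,\qquad|q(z)-q(z')|\le3\|z-z'\|.\tag{9}$$

In particular, $u(\bar\phi(y))=0$.

**Lemma 2.** *For any $y\in[0,1]$, put $w=\|z-\bar\phi(y)\|$ and $w'=\|z'-\bar\phi(y)\|$. Then*

$$|q(z)-q(z')|\le9(w+w')\|z-z'\|,\qquad|q(z)|\le9w^2,\qquad|\operatorname{clip}_\gamma(u(z))|\le3\sqrt\gamma\,w.$$

*Proof.* Outside an interval of length $\gamma$, the value $\phi_\gamma(y)(s)$ is $0$ or $1$. For such $s$ and all $t\in[0,1]$,

$$\kappa'(t)=6t(1-t)\le6|t-\phi_\gamma(y)(s)|.$$

Integrate $\kappa'$ from $p(s)$ to $p'(s)$, using this bound outside the interval and $\kappa'\le3/2$ inside it. Convexity of the absolute value and Cauchy–Schwarz give

$$|m(p)-m(p')|\le\|p-p'\|\Big\{\tfrac32\sqrt\gamma+3\|p-\phi_\gamma(y)\|+3\|p'-\phi_\gamma(y)\|\Big\}.$$

Apply this at scales $\gamma$ and $\gamma/2$. Another use of Cauchy–Schwarz, with $\frac32\sqrt{3/2}<2$, gives

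$$|u(z)-u(z')|\le(2\sqrt\gamma+3w+3w')\|z-z'\|.\tag{10}$$

Taking $z'=\bar\phi(y)$ shows that $|u(z)|\le2\sqrt\gamma w+3w^2$.

If $w\le\sqrt\gamma/3$, it follows that $|u(z)|\le3\sqrt\gamma w\le\gamma$, and hence $q(z)=0$. If $w>\sqrt\gamma/3$, then $\gamma<3\sqrt\gamma w$. The third claim holds in both cases.

The first claim is trivial if $q(z)=q(z')=0$. Otherwise $\sqrt\gamma\le3(w+w')$, and it follows from (10). Taking $z'=\bar\phi(y)$ in the first claim gives the second. $\square$

For a block of pairs $z=(z_j)_{j\in G}$, apply $q$ and $\bar\phi$ coordinatewise. Define

$$R(z)=\min_{y\in[0,1]^G}\|z-\bar\phi(y)\|,\qquad\chi(z)=[2-R(z)/\sqrt d\,]_0^1.$$

**Lemma 3.** *The map $z\mapsto\chi(z)q(z)$ is $90\sqrt d$-Lipschitz into $\ell_1$ and $9$-Lipschitz into $\ell_2$.*

*Proof.* Lemma 2 and (9) give $\|q(z)\|_1\le9R(z)^2$ and $\|q(z)\|_2\le3R(z)$.

Let $\omega=\|z-z'\|$. By symmetry, assume $R(z)\le R(z')$. We may also assume $R(z)<2\sqrt d$, since otherwise both outputs vanish. Their difference is

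$$\{\chi(z)-\chi(z')\}q(z)+\chi(z')\{q(z)-q(z')\}.$$

The function $R$ is the distance to a fixed set, so $|\chi(z)-\chi(z')|\le\omega/\sqrt d$. The first term thus has $\ell_1$ norm at most $36\sqrt d\,\omega$ and $\ell_2$ norm at most $6\omega$.

The second term has $\ell_2$ norm at most $3\omega$ by (9). It vanishes unless $R(z')<2\sqrt d$. In that case, apply Lemma 2 at the minimizing $y$ for $z$ and sum by Cauchy–Schwarz. Together with the bounds on $\|q(z)\|_1$ and $\|q(z')\|_1$, this gives

$$\|q(z)-q(z')\|_1\le\min\{9(4\sqrt d+\omega)\omega,\;72d\}\le54\sqrt d\,\omega.$$

The last step uses the first entry of the minimum when $\omega\le2\sqrt d$, and the second otherwise. $\square$

*Proof of Theorem 1(i).* The blocks of $\mathcal G_0$ are singletons. Lemma 1 and (9) therefore give $\|t_0-t_0'\|_2\le\|t_0-t'_0\|_1\le13$.

For $\ell\ge1$, put $z_{\ell,G}=(p_{\ell,j},p_{\ell-1,j})_{j\in G}$. The partitions are nested, so Lemma 1 gives $\sum_{G\in\mathcal G_\ell}\|z_{\ell,G}-z'_{\ell,G}\|\le12$. By Lemma 3, the $\ell$th summand of (6) moves by at most $1080\sqrt d$ in $\ell_1$ and $108$ in $\ell_2$. Sum over levels. The final projection increases neither distance. $\square$

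## B Proof of Theorem 1(ii): Accuracy

We use the following form of the relative deviation inequality (Haussler, 1992, Theorem 3). Suppose a countable class of $[0,1]$-valued functions has at most $e^H$ restrictions to any $2k$ points. For $k$ i.i.d. observations, with probability at least $1-4e^{H-\eta}$, every function $h$ in the class satisfies

$$\sum_{i=1}^kh(Z_i)\le2k\,\mathbb Eh+C\eta,\qquad k\,\mathbb Eh\le2\sum_{i=1}^kh(Z_i)+C\eta.\tag{11}$$

Put $H=H(\mathcal F)$, $\eta=H+\log(24n/\alpha)$, and $b=\|f^*-f_0\|_{L_2(P_X)}$. Write $u_f=f-f^*$ and $\rho_\gamma(u)=\min\{u^2/\gamma,|u|\}$. Then

$$\operatorname{clip}_\gamma(u)^2\le u\operatorname{clip}_\gamma(u)=\gamma\rho_\gamma(u).$$

**The good event.** We require (11) for the following functions:

- $B\rho_{\gamma_\ell}(u_f(X))$, for $f\in\mathcal F$, on the training sample at every level;
- $\rho_{\gamma_\ell}(u_f(x))$, for $f\in\mathcal F$, on every block of every $\mathcal G_\ell$;
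- $(f^*-f_0)^2$, on the training sample and on the query sample.

For each $\gamma=\gamma_\ell$, we also require that every $f\in\mathcal F$ satisfies

$$\sum_iB_i\operatorname{clip}_\gamma(u_f(X_i))\{Y_i-f_0(X_i)\}\le\frac18\sum_iB_i\operatorname{clip}_\gamma(u_f(X_i))^2+\eta.\tag{12}$$

Conditional on $(X_i,B_i)_{i\le n}$, Hoeffding's lemma and a union bound over restrictions show that (12) fails with probability at most $e^{H-\eta}$. There are at most $6n$ requirements in total, so all hold with probability at least $1-\alpha$. We work on this event.

**Growth of the criterion.** Fix $\ell$ and $G\in\mathcal G_\ell$, and write $\gamma=\gamma_\ell$. Let

$$Q(f)=\gamma\sum_iB_i\rho_\gamma(u_f(X_i)),\qquad\Lambda(f)=\sum_iB_i\operatorname{clip}_\gamma(u_f(X_i))\Big\{Y_i-f^*(X_i)-\frac{u_f(X_i)}2\Big\}.$$

Split $Y-f^*$ as $(Y-f_0)+(f_0-f^*)$. Apply (12) to the first part and the inequality $st\le s^2/4+t^2$ to the second. This gives

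$$\Lambda(f)\le\Big(\frac18+\frac14-\frac12\Big)Q(f)+2nb^2+C\eta.$$

By definition, $S_\gamma(f^*)=\max_f\Lambda(f)$. Choosing the comparator $f^*$ shows that $S_\gamma(f)\ge-\Lambda(f)$. Hence

$$S_\gamma(f)-S_\gamma(f^*)\ge Q(f)/8-4nb^2-C\eta.\tag{13}$$

**Transfer to a query block.** The function $\phi_\gamma(y)-\phi_\gamma(y')$ has $L_1$ norm $|y-y'|$ and supremum norm at most $\min\{1,|y-y'|/\gamma\}$. Its squared $L_2$ norm is therefore at most $\rho_\gamma(y-y')$.

Let $h_f=(\phi_\gamma(f(x_j))-\phi_\gamma(f^*(x_j)))_{j\in G}$. Using (11), (4), and $\mathbb P(B=1\mid X)\ge\zeta$,

$$\|h_f\|^2\le2^{\ell+1}\mathbb E\rho_\gamma(u_f)+C\eta\le\frac{2\lambda\gamma}\zeta\,n\,\mathbb E[B\rho_\gamma(u_f)]+C\eta\le\frac{4\lambda}\zeta Q(f)+\frac{C\eta}\zeta.$$

Since $\lambda\le1$, combining this with (13) gives

$$\lambda\{S_\gamma(f)-S_\gamma(f^*)\}\ge\frac\zeta{32}\|h_f\|^2-C(2^Lb^2+\eta).\tag{14}$$

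**The perturbed maximizer.** Compare $f_W$ with $f^*$ in (5). By (14),

$$\frac\zeta{64}\|h_{f_W}\|^2\le\max_f\Big\{W(h_f)-\frac\zeta{64}\|h_f\|^2\Big\}+C(2^Lb^2+\eta).$$

For $s=\zeta/32$, we have $\mathbb E_W\exp\{sW(h)-s^2\|h\|^2/2\}=1$. There are at most $e^H$ distinct vectors $h_f$. Bounding the maximum by a log-sum-exp and applying Jensen's inequality shows that its expectation is at most $32H/\zeta$. A second use of Jensen's inequality, followed by (2), gives

$$\sum_{j\in G}\|p_{\ell,j}-\phi_{\gamma_\ell}(f^*(x_j))\|^2\le C\zeta^{-2}(\eta+2^Lb^2)\le d/3.\tag{15}$$

**Assembly.** Put $y_j^*=f^*(x_j)$. Apply (15) to a block and its at most two children to get $\|z_{\ell,G}-\bar\phi(y^*)\|^2\le d$. Thus every $\chi_{\ell,j}$ equals one. Before the final projection, (6) telescopes to

$$t_L-\sum_{\ell=1}^L\operatorname{clip}_{\gamma_\ell}(t_\ell-t_{\ell-1}).$$

By (9), (15), and (4), $\|t_L-y^*\|_2^2\le3nd2^{-L}$. The third bound of Lemma 2 gives

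$$\|\operatorname{clip}_{\gamma_\ell}(t_\ell-t_{\ell-1})\|_2^2\le9\gamma_\ell|\mathcal G_\ell|d\le18nd2^{-L}.$$

Finally, $\sum_j\{y_j^*-f_0(x_j)\}^2\le2nb^2+C\eta\le Cnd2^{-L}$. The triangle inequality proves (3), since projection onto $[0,1]$ cannot increase the error. $\square$

## C Proofs of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* The score (1) is bounded in magnitude by $1/\zeta$. It is $\zeta^{-1}$-Lipschitz in $\widehat\mu_j(a)$ and $\zeta^{-2}$-Lipschitz in $\widehat e_j(a)$.

If a scoring record is replaced, each entry in its row changes by at most $2/\zeta$. Its contribution to any utility also changes by at most $2/\zeta$. In every other row only the nuisance predictions change, and Theorem 1(i) bounds their total movement. This proves (i).

For (ii), condition on $D^{\rm tr}$ and the scoring covariates. With probability at least $1-2K\alpha$, all $2K$ fits have empirical error at most $r_\mu$ or $r_e$, respectively. The pairs $(A_j,Y_j)$ are conditionally independent, and the conditional mean of $\psi_j(a)-\psi_j^0(a)$ is

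$$\frac{\{\widehat\mu_j(a)-\mu_{0,a}(X_j)\}\{\widehat e_j(a)-e_{0,a}(X_j)\}}{\widehat e_j(a)}.$$

By Cauchy–Schwarz, for every policy,

$$\Big|\frac1n\sum_j\mathbb E\big[(\psi_j-\psi_j^0)(\pi(X_j))\mid D^{\rm tr},(X_k)_{k\in D^{\rm sc}}\big]\Big|\le K\zeta^{-1}r_\mu r_e.\tag{16}$$

The Lipschitz bounds above control each $|(\psi_j-\psi^0_j)(\pi(X_j))|$ by a conditionally fixed number. The squares of these numbers sum to $O(n(r_\mu+r_e)^2)$. Hoeffding's inequality and a union bound over the $M$ restrictions prove (7). $\square$

*Proof of Corollary 1.* The exponential mechanism with sensitivity bound $\Delta_1$ is $\varepsilon$-DP. It loses at most $2\Delta_1\log(M/\beta)/\varepsilon$ in utility with probability at least $1-\beta$ (Dwork & Roth, 2014, Section 3.4).

The oracle scores are bounded, independent, and unbiased for $V_P(\pi)$. Hoeffding's inequality and (7) therefore give

$$\max_{\pi\in\Pi}|n^{-1}U(D,\pi)-V_P(\pi)|\lesssim r_\mu r_e+\sqrt{\log(2M/\beta)/n}.$$

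Regret is at most twice this quantity plus the utility loss divided by $n$. Allocate $\beta/3$ to each of the three events. $\square$

*Proof of Corollary 2.* For (i), put $\varepsilon_0=\varepsilon/(3\Delta_1)$. Each score is rounded up with probability $(1+\zeta\psi_j(a))/2$. The probability $F$ of any output event is affine in each of these parameters.

Conditional on the two values of one rounded score, the event has probabilities $F_0,F_1$ with

$$|F_1-F_0|\le(e^{\varepsilon_0}-1)\min\{F_0,F_1\}\le(e^{\varepsilon_0}-1)F.$$

Changing that parameter by $s$ thus multiplies $F$ by at most $\exp\{(e^{\varepsilon_0}-1)|s|\}$. Replacing a whole row, including its covariate, costs a factor of at most $e^{\varepsilon_0}$. Making these changes one at a time gives total privacy loss at most $\varepsilon_0+(e^{\varepsilon_0}-1)\Delta_1\le\varepsilon$. The accuracy claim is Hoeffding's inequality conditional on $D$.

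For (ii), the first claim is the Gaussian mechanism with $\ell_2$ sensitivity $\Delta_2$ (Dwork & Roth, 2014, Theorem A.1). Once the noisy table $\widetilde\psi$ is fixed, the utility $\sum_j\widetilde\psi_j(\pi(X_j))$ has sensitivity at most $2\max_{j,a}|\widetilde\psi_j(a)|$. Calibrate the exponential mechanism to this number and apply adaptive composition.

Gaussian tail bounds show that this number is $O(\sigma\sqrt{\log(2n/\beta)})$. They also show that the noise changes all $M$ normalized utilities by $O(\sigma\sqrt{\log(2M/\beta)/n})$. The proof of Corollary 1 now applies. $\square$

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 1

Take the binary functions on $\{0,1,\dots,v\}$ that vanish at $0$. Let $\beta_0$ be the largest change in any prediction $\widehat\mu_1(x)$ caused by one training replacement. If all scoring records have covariate $x$ and action $0$, then $U(D,\pi)=n\widehat\mu_1(x)$. Hence $\Delta(\pi)\ge n\beta_0$.

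Give each nonzero point mass $p=\min\{1/v,1/(n\beta_0)\}$, and put the remaining mass at $0$. Let $Y=A\mu_{0,1}(X)$. Flipping $\mu_{0,1}(x)$ changes $np/2$ training records in expectation. It therefore changes $\mathbb E\widehat\mu_1(x)$ by at most $n\beta_0p/2\le1/2$.

The target changes by one, so the two mean squared errors at $x$ average at least $1/16$. Averaging over the class gives $r^2\ge vp/16$. Since $r^2<1/16$, we must have $p=1/(n\beta_0)$. Thus $n\beta_0\ge v/(16r^2)$. $\square$

### D.2 Proof of Theorem 3

Let $\Delta$ be the relevant supremum of $\Delta(\pi)$, which we may assume finite. Put $\xi_j=\psi_j(1)-\psi_j(0)$. For a record $i\ne j$ in either block, let $\omega_{ij}(D)$ be the range of $\xi_j$ as the label $(A_i,Y_i)$ varies over $\{0,1\}^2$.

**Step 1: sensitivity bounds total influence.** We claim that, whenever the covariates are distinct,

$$\sum_{j\in D^{\rm sc},\,j\ne i}\omega_{ij}(D)\le24\Delta\qquad\text{for every }i.\tag{17}$$

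Compare one label of record $i$ with each of the other three. It then suffices to show that a single label change gives $\sum_{j\ne i}|\xi_j-\xi_j'|\le8\Delta$.

For a general score map, use

$$U(D,\pi)-U(D,1-\pi)=\sum_j\{2\pi(X_j)-1\}\xi_j.\tag{18}$$

A policy can realize any signs at distinct covariates, so $\sum_j|\xi_j-\xi_j'|\le2\Delta$. Every dataset is within $2n$ replacements of a fixed one, so (18) also shows that the $\xi_j$ are uniformly bounded.

For a split DR map, the scores are bounded, and a scoring label affects only its own row. It remains to consider a training replacement. Fix an action $a$ and put

$$p_j=\widehat\mu_j(a)/\widehat e_j(a),\qquad q_j=\{1-\widehat\mu_j(a)\}/\widehat e_j(a).$$

As the label of record $j$ varies, $\psi_j(a)$ takes the values $\widehat\mu_j(a)$, $\widehat\mu_j(a)-p_j$, and $\widehat\mu_j(a)+q_j$. Let $o_j$ be the range of $\psi_j(a)-\psi_j'(a)$ over these labels. Then $o_j\ge\max\{|p_j-p_j'|,|q_j-q_j'|\}$.

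The scoring labels can be chosen separately without changing the nuisances. Choosing them first to maximize and then to minimize the utility change for the constant policy $a$ gives $\sum_jo_j\le2\Delta$.

Also, $\widehat\mu_j(a)=p_j/(p_j+q_j)$. The gradient of this function has $\ell_1$ norm at most one on $\{p,q\ge0,\ p+q\ge1\}$, so $|\widehat\mu_j(a)-\widehat\mu'_j(a)|\le o_j$. Hence $|\psi_j(a)-\psi'_j(a)|\le2o_j$ for every label. Summing over $j$ and both actions gives $8\Delta$, as required.

**Step 2: accuracy forces a correlation.** Draw $\theta$ and $\vartheta$ independently from $N(0,I_v/v)$. Given $X=x$, the indices $s=\theta^\top x$ and $t=\vartheta^\top x$ are independent standard normal variables. Define

$$k(x)=-\frac{\operatorname{sign}(s)\operatorname{sign}(t)}{4g(s)}\in[-1,1].$$

Since $g$ is strictly increasing,

$$4c_0:=\mathbb E[k(X)\{\mu_{0,1}(X)-\mu_{0,0}(X)\}]=\mathbb E\Big[\frac{-\operatorname{sign}(s)}{4g(s)}\Big]\,\mathbb E\big|g(t)-\tfrac12\big|$$

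is a positive universal constant.

Fix $(\theta,\vartheta)$ and let $\pi_y=\mathbf 1\{k>y\}$. If $y$ is uniform on $[-1,1]$, the average of $2\pi_y-1$ is $k$. Apply (8) to $\pi_y$ and $1-\pi_y$, use (18), and average over $y$ and the prior. This gives

$$\mathbb E\sum_jk(X_j)\xi_j\ge2c_0n.\tag{19}$$

**Step 3: the correlation must come from other records.** Condition on all covariates. Write $s_j=\theta^\top X_j$, $t_j=\vartheta^\top X_j$, and $F_{ja}(\theta,\vartheta)=\mathbb E[\xi_j\mid A_j=a,\theta,\vartheta]$. Then

$$\mathbb E[k(X_j)\xi_j\mid\theta,\vartheta]=-\frac14\operatorname{sign}(s_j)\operatorname{sign}(t_j)\Big\{F_{j1}+\frac{1-g(s_j)}{g(s_j)}F_{j0}\Big\}.\tag{20}$$

Let $\varphi$ be the standard normal density, and let

$$w(s)=\frac1{\varphi(s)}\int_{|s|}^\infty\varphi(u)\,du\le\sqrt{\pi/2}.$$

We have $(w\varphi)'=-\operatorname{sign}(\cdot)\varphi$ almost everywhere. For a bounded smooth $F$ with bounded gradient, integration by parts in the direction $X_j$ gives

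$$\mathbb E[\operatorname{sign}(s_j)F(\theta)]=\frac1v\mathbb E[w(s_j)X_j^\top\nabla F(\theta)].$$

Apply this in $\theta$ to the first term of (20), and in $\vartheta$ to the second. The result is

$$|\mathbb E\,k(X_j)\xi_j|\le\frac Cv\,\mathbb E\Big[|X_j^\top\nabla_\theta F_{j1}|+|X_j^\top\nabla_\vartheta F_{j0}|\Big].\tag{21}$$

The law of $Y_j$ given $A_j=1$ does not depend on $\theta$. Its law given $A_j=0$ does not depend on $\vartheta$. Both derivatives in (21) therefore act only on the label laws of records $i\ne j$.

The gradients of the four label probabilities of record $i$ are bounded multiples of $X_i$, and they sum to zero. Record $i$ thus contributes at most

$$C|X_i^\top X_j|\;\mathbb E[\omega_{ij}\mid A_j=a,\theta,\vartheta]$$

to the corresponding directional derivative. Because $\mathbb P(A_j=a\mid\theta,\vartheta)\ge1/4$, removing the conditioning on $A_j$ costs a factor of at most four.

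Now sum (21) over $j$, apply (17), and average over the covariates, which are almost surely distinct:

$$\mathbb E\sum_jk(X_j)\xi_j\le\frac{C\Delta}v\sum_{i=1}^{2n}\mathbb E\max_{j\in D^{\rm sc},\,j\ne i}|X_i^\top X_j|.$$

Given $X_i$, each inner product is sub-Gaussian with variance proxy $v$. Each expected maximum is therefore at most $\sqrt{2v\log(2n)}$. Comparing with (19) yields

$$2c_0n\le Cn\Delta\sqrt{\frac{\log(2n)}v},$$

which proves the theorem. $\square$
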